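# Maximizing submodular functions over subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A random set achieves a quarter of the maximum of a nonnegative submodular set function, and the optimal ratio with polynomially many value queries is 1/2. We ask what becomes of these facts when subsets are replaced by the subspaces of $\mathbb F^n$. Here $\mathbb F$ is a finite field, $\mathbb R$ or $\mathbb C$, and in the last two cases the function is bounded and Borel.

Querying one random subspace of each dimension achieves the ratio
$$\rho_n=1-2\binom{2h}{h}4^{-h}=1-(1+o(1))\sqrt{\frac{8}{\pi n}},\qquad h=\lceil n/2\rceil .$$
Over $\mathbb R$ and $\mathbb C$, this ratio is optimal for every $n\ge2$ among all algorithms making finitely many queries. Over $\mathbb F_q$, an algorithm with $Q$ queries improves it by at most $4(Q+1)/q$. Even for $q=2$, reducing the loss $1-\rho_n$ by a constant factor takes $q^{\Omega(n^2)}$ queries.

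Without any queries, a random subspace achieves 1/2 when $n\ge30$. For monotone functions under the constraint $\dim V\le k$ it achieves $1-\binom{2k}{k}4^{-k}$, which is optimal over $\mathbb R$ and $\mathbb C$ when $n\ge 2k$. Over these two fields, deterministic algorithms achieve no positive ratio for the unconstrained problem.

## 1 Introduction

We study the maximization of a nonnegative submodular function on the lattice $\mathcal L_n$ of subspaces of $\mathbb F^n$, where $n\ge2$.

**Definition 1.1.** *A function $f:\mathcal L_n\to\mathbb R$ is submodular if all subspaces $V,V'$ satisfy*
$$f(V+V')+f(V\cap V')\le f(V)+f(V').$$

Any two subspaces are spanned by subsets of a common basis. The definition therefore says that $S\mapsto f(\operatorname{span}S)$ is an ordinary submodular set function on *every* basis of $\mathbb F^n$.

The function is given by a value oracle, and $OPT=\sup_V f(V)$. The field is $\mathbb F_q$, $\mathbb R$ or $\mathbb C$. Over $\mathbb R$ and $\mathbb C$ we always assume that $f$ is bounded and Borel. We write $R_d$ for a random $d$-dimensional subspace. It is uniform over $\mathbb F_q$, and is spanned by $d$ independent Gaussian vectors otherwise.

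**Background.** For set functions, Feige, Mirrokni and Vondrák [6] proved that a uniformly random set is a $\frac14$-approximation and that a ratio of $\frac12+\epsilon$ needs exponentially many queries. The ratio $\frac12$ was reached by Buchbinder, Feldman, Naor and Schwartz [3], and later deterministically [2]. Non-adaptive algorithms with polynomially many queries fall strictly short of $\frac12$ [10], although a fixed polynomial-size family of sets already gives $\frac14-\epsilon$ [1]. For monotone functions under a cardinality constraint, the optimal ratio is $1-1/e$ [15].

The standard examples have counterparts on subspaces. Given linear maps $A_1,\dots,A_t$, the function $\sum_s(\dim(V+A_sV)-\dim V)$ is submodular. For matrix units and coordinate subspaces it is the cut function of a directed graph. Given a random vector $X\in\mathbb F_q^n$, the joint entropy of the measurements $\langle v,X\rangle$, $v\in V$, is submodular, and it remains so after subtracting a cost per dimension. Further examples are the $q$-polymatroids of rank-metric codes [8].

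Submodular *minimization* on such lattices is well studied [11, 13]. Maximization has been considered on integer and distributive lattices [9]. The closest earlier work is by Nakashima and Maehara [14]. They extend the double greedy algorithm to modular lattices and obtain the ratio $\frac13$ under a directional diminishing-returns condition. Their condition also covers objectives, such as that of principal component analysis, which do not satisfy Definition 1.1. Our results do not apply to those objectives.

For the first example above, a generic subspace over an infinite field is optimal in its dimension, because matrix rank is semicontinuous. A general submodular function has no such property: it may peak at one hidden subspace. We determine exactly how high such a peak can be.

**Our results.** Put
$$\gamma_k=\binom{2k}{k}4^{-k},\qquad \rho_n=1-2\gamma_{\lceil n/2\rceil}.$$
For $n=2,4,6,8,10$, the values of $\rho_n$ are $0,\frac14,\frac38,\frac{29}{64},\frac{65}{128}$, and $\rho_n\to1$. The barrier of $\frac12$ thus disappears on subspaces.

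| Domain | NQ | NA | DET | RND |
|---|---|---|---|---|
| Sets (known) | $1/4$ | $<1/2$ | $1/2$ | $1/2$ |
| Subspaces of $\mathbb R^n$ or $\mathbb C^n$ | $1/2$ for $n\ge30$ | $\rho_n$ | $0$ | $\rho_n$ |

**Figure 1.** Optimal ratios. *NQ: randomized, no queries. NA: randomized non-adaptive. DET: deterministic adaptive. RND: randomized adaptive. The first row allows polynomially many queries, and the second any finite number.*

**Non-adaptive algorithms.** Our main algorithm queries the $n+1$ members of a random flag. Its analysis uses a counterpart of the sampling lemma of [6]. Two nested sets differing in two elements have exactly two sets strictly between them. Two nested subspaces differing by two dimensions have at least three, and all but at most one lie in the same position relative to the optimum. This gives an averaging inequality that is unavailable for sets. Iterating it produces a random walk towards the optimum, namely the walk in Banach's matchbox problem [7]. The same lemma gives the guarantees without queries.

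**Adaptive algorithms.** Products of subspace lattices include the Boolean lattice, as the case where all factors have dimension one. For such products we choose a random basis in each factor and run the algorithm of [3]. Over finite fields, this gives $\frac12-O(1/\sqrt{n_0})$ when every factor has dimension 1 or at least $n_0$.

**Hardness results.** The lower bound supplied by the random walk turns out to be a submodular function itself. We hide its optimum at random, following the symmetry arguments of [6, 17], and obtain matching query lower bounds. Small fields require a truncated version of this function. A separate construction defeats deterministic algorithms over $\mathbb R$, $\mathbb C$ and very large extension fields. We do not settle the deterministic problem over small fields, or the exact ratio for products.

## 2 Non-adaptive algorithms

**The Random Flag Algorithm: RF.**

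- Choose a random ordered basis $x_1,\dots,x_n$ of $\mathbb F^n$, uniform or Gaussian according to the field.
- Query $R_d=\operatorname{span}(x_1,\dots,x_d)$ for $d=0,\dots,n$, and return the best of these subspaces.

**Theorem 2.1.** *For every nonnegative submodular $f$ on $\mathcal L_n$, Algorithm RF has expected value at least $\rho_n\,OPT$. Over $\mathbb R$ and $\mathbb C$, its value is at least $\rho_n\,OPT$ with probability one.*

The proof uses three lemmas. For integers $i,j\ge0$, define $\Lambda(i,0)=i$, $\Lambda(0,j)=0$, and
$$\Lambda(i,j)=\tfrac12\Lambda(i-1,j)+\tfrac12\Lambda(i,j-1)\qquad(i,j\ge1).\tag{1}$$
Let $Z_i$ be the number of tails before the $i$-th head in a sequence of fair coin tosses, with $Z_0=0$. It has mean $i$ and variance $2i$.

**Lemma 2.2.** *The function $\Lambda$ has the following properties.*

1. $\Lambda(i,j)=\mathbf E(Z_i-j)_+$, *and* $\Lambda(i,j)-\Lambda(j,i)=i-j$.
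2. *$\Lambda$ is convex in each variable, and* $\Lambda(i,j)\le\Lambda(i+1,j+1)$.
3. *For $k\ge1$,*
$$\Lambda(k,k-1)=k\gamma_k+\tfrac12,\qquad\Lambda(k,k)=k\gamma_k,\qquad\Lambda(k,k+1)=k\gamma_k-\tfrac{1-\gamma_k}{2}.$$

*Proof.* In each identity of part 1, the two sides agree on the axes and satisfy recursion (1). For $\mathbf E(Z_i-j)_+$, this follows by conditioning on the first toss.

The first identity gives convexity in $j$, and the second transfers it to $i$. The variable $Z_{i+1}-1$ is $Z_i$ plus an independent variable of mean zero, so Jensen's inequality completes part 2.

For part 3, let $p_w=\Pr[Z_k=w]=\binom{w+k-1}{w}2^{-w-k}$. Then
$$(w-k)p_w=(w+k-1)p_{w-1}-(w+k)p_w.$$
Summing over $w>k$ gives $\Lambda(k,k)=2kp_k=k\gamma_k$. The event $Z_k\ge k$ says that tails form a majority of the first $2k-1$ tosses, so it has probability $\frac12$. Hence $\Pr[Z_k>k]=(1-\gamma_k)/2$. The other two values follow from $\Lambda(k,j)-\Lambda(k,j+1)=\Pr[Z_k>j]$. □

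Fix a subspace $C$, and put $k=\dim C$ and $m=n-k$. The *type* of a subspace $V$ is
$$(i,j)=\big(k-\dim(V\cap C),\ \dim V-\dim(V\cap C)\big).$$
Every pair with $0\le i\le k$ and $0\le j\le m$ occurs, and $\dim V=k-i+j$. Only $C$ has type $(0,0)$. Adding a new vector to $V$ lowers $i$ by one if the vector lies in $V+C$, and raises $j$ by one otherwise. We say that $V$ is in *general position* if $i=k$ or $j=m$.

Let $G$ be the group of invertible linear maps preserving $C$. For any chain of subspaces, there is a basis whose subsets span $C$ and all members of the chain. Consequently, $G$ acts transitively on the chains with prescribed types.

Over a finite field, let $\varphi(i,j)$ be the average of $f$ on the subspaces of type $(i,j)$. Over $\mathbb R$ or $\mathbb C$, these subspaces form a manifold, and we let $\varphi(i,j)$ be the essential infimum of $f$ on it.

**Lemma 2.3.** *Let $f$ be submodular. Put $\alpha=\Lambda(i,j)/k$ and $\beta=\Lambda(j,i)/m$, with $0/0=0$. Then $\alpha+\beta\le1$ and*
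$$\varphi(i,j)\ \ge\ \alpha f(0)+(1-\alpha-\beta)f(C)+\beta f(\mathbb F^n).$$

*Proof.* Consider three types $(\sigma^-,\sigma,\sigma^+)$ of one of the forms
$$\big((i,j-1),(i,j),(i-1,j)\big),\quad\big((i+1,0),(i,0),(i-1,0)\big),\quad\big((0,j-1),(0,j),(0,j+1)\big).$$
We claim that
$$2\varphi(\sigma)\ge\varphi(\sigma^-)+\varphi(\sigma^+).\tag{2}$$

There are chains $U\subset V\subset W$ of these types. The subspaces strictly between $U$ and $W$ form a projective line, and all but at most one have type $\sigma$. The exception occurs in the first form, and is $W\cap(U+C)$. So there are at least two intermediate subspaces of type $\sigma$. Any two of them, $V\ne V'$, satisfy $V\cap V'=U$ and $V+V'=W$.

Over a finite field, the average of $f(gV)$ over $g\in G$ is a submodular function of $V$, equal to $\varphi$ at the type of $V$. Its submodular inequality for $V,V'$ is (2).

Over $\mathbb R$ or $\mathbb C$, the chains $(U,V,W)$ form a homogeneous space of the Lie group $G$. Their projections to $U$, to $V$, to $W$ and to $(U,W)$ are smooth fiber bundles. Fix $\epsilon>0$. By Fubini's theorem, the chains with
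$$f(V)<\varphi(\sigma)+\epsilon,\qquad f(U)\ge\varphi(\sigma^-),\qquad f(W)\ge\varphi(\sigma^+)$$
form a set of positive measure. The fibers over the pairs $(U,W)$ have positive dimension, so this set contains two chains in the same fiber. Submodularity gives $2\varphi(\sigma)+2\epsilon\ge\varphi(\sigma^-)+\varphi(\sigma^+)$, and (2) follows.

The second and third forms of (2) say that $\varphi$ is concave along each axis. This proves the lemma when $i=0$ or $j=0$. The first form, together with (1), extends both assertions to all types by induction on $i+j$. □

We call
$$\ell(i,j)=\frac{\Lambda(i,j)}k+\frac{\Lambda(j,i)}m\in[0,1]$$
the *loss* of a subspace of type $(i,j)$. For nonnegative $f$, the lemma gives $\varphi(i,j)\ge(1-\ell(i,j))f(C)$.

**Lemma 2.4.** *For every $C$, there is a dimension $d$ such that all $d$-dimensional subspaces have loss at most $1-\rho_n$.*

*Proof.* Exchanging $(k,i)$ with $(m,j)$ preserves the loss and replaces the dimension $d$ by $n-d$. We may therefore assume $k\le m$. If $k=0$, take $d=0$.

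Let $k\ge1$. A subspace of dimension $d\le m$ has type $(k-a,d-a)$ for some $a\ge0$. By Lemma 2.2, its loss is at most
$$L(d)=\frac{n}{km}\,\mathbf E(Z_k-d)_++\frac{d-k}{m}.\tag{3}$$
This formula makes sense for real $d$ and is affine between consecutive integers. It is thus enough to find a real $d\in[0,m]$ with $L(d)\le1-\rho_n$.

We use the Wallis bounds $(\pi(k+\frac12))^{-1/2}\le\gamma_k\le(\pi(k+\frac14))^{-1/2}$ from [12]. They imply
$$1-\rho_n\ge\sqrt{\frac8{\pi(n+2)}}>\frac{1.59}{\sqrt{n+2}}.\tag{4}$$

*Case 1: $n\le3k+2$.* We have $L(k)=n\gamma_k/(n-k)$. Replacing $k$ by $k+1$ multiplies this expression by
$$\frac{(2k+1)(n-k)}{(2k+2)(n-k-1)},$$
which is at least 1 when $n\le3k+2$. The expression is therefore at most its value at $k=\lfloor n/2\rfloor$. That value is $2\gamma_{\lceil n/2\rceil}$ for either parity of $n$.

*Case 2: $n\ge5k+8$.* We use Scarf's second-moment bound [16]. For $d=k+s$,
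$$\mathbf E(Z_k-d)_+=\tfrac12\big(\mathbf E|Z_k-d|-s\big)\le\tfrac12\big(\sqrt{2k+s^2}-s\big).$$
Take $s=(m-k)/\sqrt{2m}$, so that $d\le m$. The right side is then $k/\sqrt{2m}$, and (3) gives $L(d)\le\sqrt{2/m}$. Since $m\ge\frac45(n+2)$ and $\sqrt{5/2}<1.59$, inequality (4) finishes this case.

*Case 3: $3k+3\le n\le5k+7$.* Take $d=k+1$ and put $c=\gamma_k-(1-\gamma_k)/(2k)>0$. By Lemma 2.2 and (4), we need to show that
$$T(n):=L(k+1)\sqrt{n+2}=\frac{nc+1}{n-k}\sqrt{n+2}\le1.59 .$$
In terms of $x=\sqrt{n+2}$, we have $T=cx+(kc+1)x/(x^2-k-2)$, which is convex on the range in question. Only the two endpoints need checking.

For $k\le5$, the values of $T$, rounded upwards, are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $c$ | $1/4$ | $7/32$ | $19/96$ | $187/1024$ | $437/2560$ |
| $T(3k+3)$ | 1.42 | 1.41 | 1.41 | 1.41 | 1.41 |
| $T(5k+7)$ | 1.37 | 1.38 | 1.39 | 1.39 | 1.40 |

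For $k\ge6$ we have $\gamma_k<0.226$. Hence $c+1/n$ is at most $\gamma_k(1-0.23/k)$ when $n\ge3k$, and at most $\gamma_k(1-0.8/k)$ when $n\ge5k$. The upper Wallis bound now gives
$$T(3k+3)\le\tfrac32\sqrt{\tfrac3\pi}\,\Big(1+\frac{0.71}k\Big)\Big(1-\frac{0.23}k\Big)<1.59,$$
$$T(5k+7)\le\tfrac54\sqrt{\tfrac5\pi}\,\Big(1+\frac{0.78}k\Big)\Big(1-\frac{0.8}k\Big)<1.59.\qquad\square$$

*Proof of Theorem 2.1.* Fix $C$ and take $d$ from Lemma 2.4. Over a finite field, $R_d$ is uniform conditioned on its type. Lemma 2.3 gives $\mathbf E[f(R_d)]\ge\rho_nf(C)$, and we choose $C$ optimal.

Over $\mathbb R$ or $\mathbb C$, the $d$-dimensional subspaces in general position form a single type, which is open and has full measure. Hence $f(R_d)\ge\rho_nf(C)$ almost surely. Apply this to a sequence of subspaces $C$ whose values tend to $OPT$. □

The queries serve only to choose a dimension. We next see what remains when the dimension is chosen in advance.

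**Theorem 2.5.** *Let $f$ be nonnegative and submodular on $\mathcal L_n$.*

1. *If $n\ge30$ and $d$ is $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ with equal probability, then $\mathbf E[f(R_d)]\ge\frac12OPT$.*
2. *If $f$ is monotone and $1\le k\le n$, then $\mathbf E[f(R_k)]\ge(1-\gamma_k)\sup_{\dim V\le k}f(V)$.*

*Proof.* For part 1, fix $C$. By the symmetry used in Lemma 2.4, assume $k\le m$. If $k=0$, the expected loss is exactly $\frac12$. Otherwise it is at most
$$L(n/2)=\frac12+\frac n{km}\Big(A-\frac{k^2}{2n}\Big),\qquad A=\mathbf E(Z_k-n/2)_+ .$$
We show that $A\le k^2/(2n)$. Put $s=n/2-k$.

- If $k,s\ge3$, then $ks\ge3(n/2-3)\ge n$. The inequality $x_+\le(x+s)^2/(4s)$ gives $A\le k/(2s)\le k^2/(2n)$.
- If $s<3$, then $k>12$ and $n<2.5k$. Hence $A\le k\gamma_k\le\sqrt{k/\pi}\le k/5\le k^2/(2n)$.
- If $k\le2$, put $j=\lfloor n/2\rfloor\ge15$. Then $A\le\Lambda(2,j)=(j+4)2^{-j-1}\le1/(2n)$.

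For part 2, monotonicity lets us compare with a subspace $C$ of dimension exactly $k$. The type of $R_k$ is $(i,i)$ for some $i\le k$, so $\alpha\le\Lambda(k,k)/k=\gamma_k$ in Lemma 2.3. Since $f(\mathbb F^n)\ge f(C)$, the lemma gives at least $(1-\gamma_k)f(C)$. □

No algorithm without queries beats $\frac12$ on both $\dim V$ and $n-\dim V$, so part 1 is optimal.

## 3 Adaptive algorithms

Consider a product $\mathcal L_{n_1}\times\dots\times\mathcal L_{n_N}$ of subspace lattices over finite fields. Sums and intersections are taken coordinatewise, and submodularity is defined as before. Lemma 2.3 reduces maximization on this lattice to the problem for set functions.

**The Random Basis Algorithm: RB.**

1. Independently choose a uniformly random ordered basis $B_l$ in each factor.
2. On the disjoint union of these bases, define $g(S)=f(\operatorname{span}(S\cap B_1),\dots,\operatorname{span}(S\cap B_N))$.
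3. Run the algorithm of [3] on $g$ and return the corresponding subspaces.

The function $g$ is a nonnegative submodular set function. Step 3 therefore has expected value at least $\frac12\max g$ and uses $O(\sum_l n_l)$ queries.

**Theorem 3.1.** *Let $f$ be nonnegative and submodular on a product of finite subspace lattices, each of dimension 1 or at least $n_0\ge2$. Then Algorithm RB has expected value at least $(\rho_{n_0}-\frac12)OPT$.*

*Proof.* Let $C=(C_1,\dots,C_N)$ be optimal, and put $\eta=1-\rho_{n_0}$. Since $\rho_n$ is nondecreasing, each factor has a dimension $d_l$ at which the loss relative to $C_l$ is at most $\eta$. In a factor of dimension 1, take $d_l=\dim C_l$, which has no loss. Let $R$ be the tuple whose $l$-th coordinate is spanned by the first $d_l$ vectors of $B_l$.

Apply Lemma 2.3 to one factor at a time, conditioning on the others. The coefficients in that lemma do not depend on the function. We obtain $\mathbf E[f(R)]\ge\mathbf E[f(Y)]$, where the coordinates $Y_l$ are independent. Each $Y_l$ is obtained by replacing $C_l$ with the zero subspace or the whole space, with total probability at most $\eta$.

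We use the following extension of the sampling lemma of [6], proved in [4]. If $u$ is a nonnegative submodular set function and a random set $S$ contains each element with probability at most $\eta$, then $\mathbf E[u(S)]\ge(1-\eta)u(\emptyset)$.

Apply it to the set of factors replaced by zero, and separately to the set of factors replaced by the whole space. Both $\mathbf E[f(Y\cap C)]$ and $\mathbf E[f(Y+C)]$ are then at least $(1-\eta)f(C)$. Thus
$$\mathbf E[\max g]\ge\mathbf E[f(Y)]\ge\mathbf E[f(Y\cap C)+f(Y+C)]-f(C)\ge(1-2\eta)OPT .$$
Step 3 retains half of this. □

## 4 Inapproximability results

We return to a single lattice $\mathcal L_n$. All bounds in this section concern value queries and allow unlimited computation. We first show that randomness is necessary, and then that adaptivity does not improve on Algorithm RF.

### 4.1 Deterministic algorithms

The queries of a deterministic algorithm involve only finitely many field elements. We construct a function that is small on the queried subspaces and large on a generic line. The construction uses the slow growth of spaces of low-degree polynomials. This is a Følner-type argument, and a related degree filtration underlies the Reed–Muller example in [5].

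**Theorem 4.1.** *Let $n\ge2$ and $\epsilon>0$. Over $\mathbb R$ or $\mathbb C$, every deterministic algorithm making finitely many queries returns a value below $\epsilon\,OPT$ on some nonnegative submodular function. The same holds over $\mathbb F_{p^s}$ for algorithms making at most $Q$ queries, provided $s\ge s_0(n,Q,\epsilon)$.*

*Proof.* Run the algorithm on $g(V)=\dim V\cdot(n-\dim V)$. Let $\mathcal Q$ consist of its queries and its output. For each $V\in\mathcal Q$, fix a matrix $M_V$ whose rows form a basis of $V$. Together these matrices have at most $e=|\mathcal Q|n^2$ entries.

Let $K$ be the prime subfield of $\mathbb F$. Let $A_D\subseteq\mathbb F$ be the $K$-span of the monomials of degree at most $D$ in these entries. Then $1\le\dim_KA_D\le(D+1)^e$. For any $\delta>0$, there is consequently a $D$, bounded in terms of $e$ and $\delta$, with
$$\dim_KA_{D+1}\le(1+\delta)\dim_KA_D .$$
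Put $A=A_D$ and $a=\dim_KA$, and let $A^n\subseteq\mathbb F^n$ be the set of vectors with entries in $A$. Define
$$u(V)=n-\frac{\dim_K(A^n\cap V^\perp)}a-\dim V,$$
where $\perp$ refers to the standard bilinear form. The function $W\mapsto\dim_K(A^n\cap W)$ is supermodular, so $u$ is submodular.

If the rows of $M$ form a basis of a $d$-dimensional subspace $V$, then $u(V)=\dim_K(MA^n)/a-d$. We note three facts.

- We have $u\ge0$, because $M$ has an invertible $d\times d$ submatrix.
- For $V\in\mathcal Q$, the vectors of $M_VA^n$ have entries in $A_{D+1}$. Hence $u(V)\le\delta n$.
- Some line has $u=n-1$. Indeed, it suffices to find a vector orthogonal to no nonzero member of $A^n$. Over $\mathbb R$ or $\mathbb C$, one exists because $A^n$ is countable. Over $\mathbb F_{p^s}$, one exists by a union bound when $s\ge na$.

Set $f=g$ on $\mathcal Q$ and $f=g+u/(\delta n)$ elsewhere. Thus $f$ arises from $g+u/(\delta n)$ by lowering some values by at most 1. For incomparable $V,V'$ with intersection $U$,
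$$g(V)+g(V')-g(U)-g(V+V')=2(\dim V-\dim U)(\dim V'-\dim U)\ge2 .$$
This slack absorbs the changes, so $f$ is nonnegative and submodular.

The algorithm behaves identically on $f$ and $g$, and returns a value of at most $n^2/4$. The optimum of $f$ is at least $1/(\delta n)$. It remains to take $\delta=\epsilon/n^3$. □

### 4.2 Randomized algorithms

**Theorem 4.2.** *Let $n\ge2$, and consider an adaptive randomized algorithm. Over $\mathbb R$ or $\mathbb C$, allow it finitely many queries and put $\xi=0$. Over $\mathbb F_q$, allow it $Q$ queries and put $\xi=4(Q+1)/q$.*

1. *For nonnegative submodular functions, its ratio is at most $\rho_n+\xi$.*
2. *For nonnegative monotone submodular functions under the constraint $\dim V\le k$, where $1\le k\le n/2$, its ratio is at most $1-\gamma_k+\xi$.*

We need a converse to the argument of Lemma 2.3, and a bound on the probability of special position.

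**Lemma 4.3.** *Suppose that a function $\psi$ of types is affine on each axis, and that for $i,j\ge1$,*
$$2\psi(i,j)\le\psi(i-1,j)+\psi(i,j-1),\qquad\psi(i-1,j-1)\le\psi(i,j).\tag{5}$$
*Then $-\psi$, viewed as a function of subspaces, is submodular.*

*Proof.* It is enough to check pairs $V,V'$ whose intersection has codimension one in each. To see this, take a general pair and extend a basis of $V\cap V'$ to bases of $V$ and of $V'$. Adding initial segments of the two extensions produces a grid of subspaces. The inequalities for its unit squares sum to the inequality for $V,V'$.

For a pair of this special kind, put $U=V\cap V'$ and $W=V+V'$. Since $\dim V=\dim V'$, we may assume that their types are $(i,j)$ and $(i-a,j-a)$, with $a\ge0$. Then $\psi(V')\le\psi(V)$ by (5).

If $i=0$, all four subspaces contain $C$. If $j=0$, all four lie in $C$. In either case their types lie on one axis, and the required inequality is an equality.

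Suppose $i,j\ge1$. The type of $U$ is $(i,j-1)$ or $(i+1,j)$, and the type of $W$ is $(i-1,j)$ or $(i,j+1)$. By (5),
$$\psi(U)+\psi(W)\ge\psi(i,j-1)+\psi(i-1,j)\ge2\psi(V)\ge\psi(V)+\psi(V').\qquad\square$$

**Lemma 4.4.** *Fix a subspace $V\subseteq\mathbb F_q^n$ and an integer $t\ge0$. Let $C$ be a uniformly random subspace of dimension $k$. The probability that the type of $V$ satisfies $i<k-t$ and $j<m-t$ is at most $4q^{-(t+1)^2}$.*

*Proof.* Let $d=\dim V$ and $a=t+1+\max(0,d-m)$. The event says that $\dim(V\cap C)\ge a$. There are at most $4q^{a(d-a)}$ subspaces of $V$ of dimension $a$, and each lies in $C$ with probability at most $q^{-am}$. The union bound gives $4q^{-a(m-d+a)}$. Both $a$ and $m-d+a$ are at least $t+1$. □

*Proof of Theorem 4.2.* For part 1, let $k=\lfloor n/2\rfloor$, choose $C$ distributed as $R_k$, and define
$$f_C(V)=1-\ell(i,j)=1-\frac n{km}\Lambda(i,j)-\frac{\dim V-k}m .$$
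By (1) and Lemma 2.2, the function $\Lambda$ satisfies the hypotheses of Lemma 4.3. Since dimension is modular, $f_C$ is submodular. It takes values in $[0,1]$, and $f_C(C)=1$.

In order of increasing dimension, the types in general position are
$$(k,0),\dots,(k,m),(k-1,m),\dots,(0,m).$$
On subspaces in general position we thus have $f_C(V)=g(\dim V)$, for a sequence $g$ independent of $C$. This sequence is concave. Indeed, $\Lambda$ is convex in each variable, and (1) handles the corner $(k,m)$. In particular, $g(\dim V)$ is itself a valid input.

We claim that $g$ is largest at $k$. By Lemma 2.2,
$$g(k)-g(k-1)=\frac{n-2k}{2km}.$$
For even $n$ this is zero, and concavity proves the claim. For odd $n$ it is positive, while
$$g(k+1)-g(k)=\frac{1-n\gamma_k}{2km}\le0,$$
because $\gamma_k\ge1/(2k+1)$. In both cases, $\max g=g(k)=1-n\gamma_k/m=\rho_n$.

Fix the coins of the algorithm and run it on $g(\dim V)$. Its queries and output do not depend on $C$. They are all in general position with probability at least $1-\xi$. Over $\mathbb F_q$, this is Lemma 4.4 with $t=0$. Over $\mathbb R$ and $\mathbb C$, a fixed subspace is in general position almost surely.

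On this event, the run on $f_C$ is the same and returns a value of at most $\rho_n$. Averaging over the coins, we find a $C$ for which the expected value is at most $\rho_n+\xi$.

For part 2, use the given $k$ and the function $f_C=1-\Lambda(i,j)/k$. It is submodular, takes values in $[0,1]$, and has $f_C(C)=1$. It is monotone because $\mathbf E(Z_i-j)_+$ increases with $i$ and decreases with $j$. A feasible subspace in general position has type $(k,d)$ with $d\le k$, so its value is at most $1-\Lambda(k,k)/k=1-\gamma_k$. The same argument applies. □

Over a small field, a query is often in slightly special position, and its value can then reveal information about $C$. We prevent this by flattening the function near general position. A similar flat region appears in the hard instance of [6].

**Theorem 4.5.** *Let $n\ge2$, $k=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$, and let $t$ be an integer with $0\le t<k$. Over any $\mathbb F_q$, an adaptive randomized algorithm making $Q$ queries has ratio at most*
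$$1-\frac{k-t}m(1-\rho_n)+4(Q+1)q^{-(t+1)^2}$$
*for nonnegative submodular functions. In particular, for fixed $0<\epsilon<\frac12$, an algorithm making at most $q^{\epsilon^2n^2/2}$ queries has ratio at most $1-(1-2\epsilon-o(1))\sqrt{8/(\pi n)}$.*

*Proof.* Put $r=k-t\ge1$. For integers $\delta$, define
$$\kappa(\delta)=\mathbf E(Z_r-r-\delta)_+\quad(\delta\le0),\qquad\kappa(\delta)=\kappa(-\delta)-\delta\quad(\delta>0).$$
For $|\delta|\le r$, this is the value of $\Lambda$ at the point with $j-i=\delta$ and $\max(i,j)=r$. We always have $\kappa(\delta)\ge(-\delta)_+$, with equality when $|\delta|\ge r$. The sequence $\kappa$ is convex on each half-line. Its second difference at zero vanishes, by (1) at $(r,r)$. Hence it is convex everywhere.

Define
$$\psi(i,j)=\min\{\Lambda(i,j),\ \kappa(j-i)\}.$$
Since $\Lambda$ increases along diagonals, $\psi=\Lambda$ when $\max(i,j)\le r$, and $\psi=\kappa(j-i)$ when $\max(i,j)\ge r$. Also $\psi=\Lambda$ on both axes.

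The second inequality in (5) passes from $\Lambda$ to $\psi$. For the first, there are two cases. If $\max(i,j)\le r$, then $\psi=\Lambda$ at all three points, and (1) applies. If $\max(i,j)>r$, then $\psi$ is given by $\kappa$ at all three points, and convexity applies. By Lemma 4.3,
$$f_C(V)=1-\frac{2\psi(i,j)+j-i}m$$
is submodular. It has $f_C(C)=1$ and takes values in $[0,1]$, because
$$|j-i|\le2\psi(i,j)+j-i\le\Lambda(i,j)+\Lambda(j,i)\le m\,\ell(i,j)\le m .$$

Suppose $\max(i,j)\ge r$, and write $\delta=j-i=\dim V-k$. Then
$$f_C(V)=1-\frac{\kappa(\delta)+\kappa(-\delta)}m\le1-\frac{2\kappa(0)}m=1-\frac{2r\gamma_r}m\le1-\frac rm(1-\rho_n).$$
Here we used the convexity of $\kappa$ and the inequality $\gamma_r\ge\gamma_m$. On such subspaces, $f_C$ agrees with a nonnegative concave function of the dimension that does not depend on $C$.

By Lemma 4.4, a fixed subspace has $\max(i,j)<r$ with probability at most $4q^{-(t+1)^2}$ over the choice of $C$. We conclude as in Theorem 4.2, by a union bound over the queries and the output. The last assertion is the case $t=\lfloor\epsilon n\rfloor$. □
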